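# On sequential designs for surrogate models of high-dimensional computer experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of $d$ variables which satisfies a $(p,C)$-smooth generalized hierarchical interaction model of order $d^*$ is to be recovered from $n$ exact evaluations. For $p\le1$ and independent inputs, Bauer, Heimrich, Kohler and Krzyżak obtained, up to logarithms, an error of order $n^{-p/(p+d^*)}$ outside a set whose probability has the same order. We show that no design fixed in advance improves this exponent for all $d$, but that $o(n)$ sequentially chosen additional inputs do so whenever $p>\max\{1,d^*/2\}$. For $p\ge5d^*/2$ they replace $p$ in the exponent by $(p-d^*/2)^2+d^*/2$, and no design can replace it by more than $p^2$. For independent inputs and all $p>0$ we also determine the minimax order of the error probability at every threshold and the minimax rate of quantile estimation, which is always faster than $n^{-1/2}$.

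*AMS classification:* Primary 62G05; secondary 62G20, 62L05.

*Key words and phrases:* Computer experiments, hierarchical interaction models, minimax lower bounds, noiseless regression, quantile estimates, sequential design, surrogate models.

## 1 Introduction

A deterministic simulation of a technical system with uncertain input produces an outcome
$$Y=m(X),$$
where $X$ is an $\mathbb R^d$-valued random variable and every evaluation of $m:\mathbb R^d\to\mathbb R$ is expensive. One therefore evaluates $m$ at $n$ design points and uses the results to build a cheap surrogate $m_n$. We call a design *non-sequential* if its points are chosen, possibly at random, without using values of $m$. Independent copies $X_1,\dots,X_n$ of $X$ are an example. In a *sequential* design each point may also depend on the values computed before.

For functions of smoothness $p$, the $L_1$ rate in this noiseless problem is $n^{-p/d}$ (cf. Kohler and Krzyżak (2013)), and Kohler (2014) proved that sequential designs do not improve it. Krieg and Ullrich (2026) survey the general theory of recovery from samples. Rates which remain useful for large $d$ need structural assumptions. We use the generalized hierarchical interaction models of Kohler and Krzyżak (2017), with explicit bounds on their components.

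**Definition 1.** *Let $p=k+\rho$ with $k\in\mathbb N_0$ and $0<\rho\le1$, and let $C\ge1$. The class $\mathcal G$ consists of all $g:\mathbb R^{d^*}\to\mathbb R$ whose partial derivatives of orders $0,\dots,k$ are bounded by $C$, and whose partial derivatives of order $k$ are Hölder continuous with exponent $\rho$ and constant $C$.*

**Definition 2.** *Let $d^*\le d$ and $K\in\mathbb N$. The class $\mathcal M_0$ consists of all functions*
$$m(x)=g(b_1^Tx,\dots,b_{d^*}^Tx)\qquad(x\in\mathbb R^d)$$
*with $g\in\mathcal G$ and $\|b_j\|_1\le C$. The class $\mathcal M_{l+1}$ consists of all functions*
$$m(x)=\sum_{k=1}^Kg_k\big(f_{1,k}(x),\dots,f_{d^*,k}(x)\big),$$
*where $f_{j,k}\in\mathcal M_l$ and the $g_k\in\mathcal G$ are Lipschitz continuous with constant $C$.*

We fix a level $l$ and write $\mathcal M=\mathcal M_l$. On the cube $B=[-a,a]^d$, $a\ge1$, we measure the error of a function $f$ by
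$$e(f,t)=\mathbf P_X\big(\{x\in B:|f(x)-m(x)|>t\}\big).$$

Theorem 3 of Bauer et al. (2016) concerns $p\le1$, $a=\log(n)^2$ and independent inputs with an exponential moment. It states that a neural network which minimizes the maximal deviation on the data satisfies
$$e\Big(m_n,\;c\log(n)^{2p+\frac p{p+d^*}}n^{-\frac p{p+d^*}}\Big)\le c\log(n)^{\frac p{p+d^*}}n^{-\frac p{p+d^*}}\tag{1}$$
with probability tending to one. Network approximations for arbitrary $p$ were found later by Bauer and Kohler (2019), Schmidt-Hieber (2020), Kohler and Langer (2021) and Nagler and Langer (2026), who applied them to regression with noise. Inserting such approximations into Theorem 1 of Bauer et al. (2016) gives the exponent $p/(p+d^*)$ for all $p$. We regard this exponent as the benchmark.

In this paper we improve the exponent itself. Write a rate which is valid for all $d,K,l,C$ in the form $n^{-s/(s+d^*)}$, so that the benchmark is $s=p$. We show that $s=p$ is optimal among all non-sequential designs. Our main result, Theorem 3, adds $o(n)$ sequentially chosen points to the independent sample. It achieves $s>p$ whenever $p>\max\{1,d^*/2\}$, and
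$$s=\Big(p-\frac{d^*}2\Big)^2+\frac{d^*}2\qquad\text{if }p\ge\frac{5d^*}2 .$$
No design achieves $s>p\max\{p,1\}$. So for large $p$ a sequential design squares the smoothness, to first order, while for $p\le1$ the exponent in (1) is optimal for all designs. The following table gives examples of the exponent $s/(s+d^*)$.

| $(p,d^*)$ | best non-sequential design | Theorem 3 | bound for all designs |
|---|---|---|---|
| $(4,1)$ | 0.800 | 0.927 | 0.941 |
| $(5,2)$ | 0.714 | 0.895 | 0.926 |
| $(10,4)$ | 0.714 | 0.943 | 0.962 |

We also sharpen the results for independent inputs, including the case $p\le1$. A single estimate attains the minimax order of $e(m_n,t)$ at every threshold $t$. For quantiles we replace the rate $n^{-p/(p+d^*)}$ of Bauer et al. (2016) by the minimax rate $n^{-1/2-p/(2p+2d^*)}$.

The main result rests on a new approximation property (Lemma 2). Once the coarse scales of the components of $m$ are fixed, $m$ lies very close to a linear space of moderate dimension. Random inputs are needed to identify the coarse scales, whereas the linear part can be learned much more cheaply from chosen inputs.

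Several of our tools are known. Approximation by one of many linear spaces goes back to Temlyakov (1998). Our design combines weighted majority voting (Littlestone and Warmuth (1994)) with predictors that may abstain (Li, Littman and Walsh (2008)) and with the idea of trading abstentions against errors (Sayedi, Zadimoghaddam and Blum (2010)). Control variates for quantiles are discussed in Cannamela, Garnier and Iooss (2008), and monotone rearrangement in Chernozhukov, Fernández-Val and Galichon (2010). For independent inputs we use the covering argument of Bauer et al. (2016) at all scales, and the rare-point construction of Ehrenfeucht et al. (1989). Høgsgaard, Larsen and Zou (2026) study the loss $e(f,t)$ for general classes and independent inputs. Hidden bumps, which appear in our lower bounds, were used for network classes by Grohs and Voigtlaender (2021).

We write $\|x\|$ for the Euclidean norm, $\|f\|_\infty$ and $\|f\|_{\infty,B}$ for supremum norms, $I_A$ for an indicator function, and $y_+=\max\{y,0\}$. The letter $c$ denotes positive constants which may change from one occurrence to the next. They may depend on fixed parameters such as $p,C,K,l,d,d^*$, but not on $n$, $a$, $t$, $m$ or $\mathbf P_X$.

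Section 2 introduces the estimates and gives general error bounds. Section 3 applies them to hierarchical interaction models, and Section 4 presents lower bounds. All theorems are proved in Section 5.

## 2 Sequential designs based on families of linear spaces

### 2.1 Definition of the estimates

Let $m$ be measurable with $|m|\le R$. We are given a number $\tau\in(0,1]$, integers $1\le H\le D$, and linear spaces $V_\lambda$ $(\lambda\in\Lambda)$ of continuous functions on $B$ with
$$|\Lambda|\le2^H\qquad\text{and}\qquad\dim V_\lambda\le D.$$
Set
$$\gamma=\Big(\frac{\tau}{D(R+1)}\Big)^2,\qquad U=2+2D\log_2\frac{4D}\gamma,\qquad t=2\tau\sqrt{U/H}.\tag{2}$$

By Auerbach's lemma, $V_\lambda$ has a basis of functions of supremum norm one whose coefficient functionals have norm one. Divide this basis by $\sqrt D$ and pad it with zeros. We get a continuous map $\phi_\lambda:B\to\mathbb R^D$ with $\|\phi_\lambda(x)\|\le1$ such that every $f\in V_\lambda$ can be written as
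$$f=\theta^T\phi_\lambda\quad\text{with}\quad\|\theta\|\le D\|f\|_{\infty,B}.\tag{3}$$

With each $\lambda$ we associate a predictor. It keeps its own, initially empty, list of pairs $(x_j,m(x_j))$ and computes
$$\Sigma_\lambda=\gamma\,\mathrm{Id}+\sum_j\phi_\lambda(x_j)\phi_\lambda(x_j)^T,\qquad\hat\theta_\lambda=\Sigma_\lambda^{-1}\sum_jm(x_j)\phi_\lambda(x_j).$$
It *abstains* at $x$ if $\phi_\lambda(x)^T\Sigma_\lambda^{-1}\phi_\lambda(x)>1$. Otherwise it predicts $\hat\theta_\lambda^T\phi_\lambda(x)$, and it *errs* if this differs from $m(x)$ by more than $t$.

When a pair $(x,m(x))$ is shown to the predictor, it adds the pair to its list if and only if it abstains or errs at $x$. Let $u_\lambda$ and $v_\lambda$ count the pairs added for these two reasons, respectively. The current weight of the predictor is
$$w_\lambda=2^{-v_\lambda-u_\lambda H/U}.$$

Let $X_1,\dots,X_n$ be independent copies of $X$. For $i=1,\dots,n$ we carry out three steps.

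1. As long as there is an $x\in B$ at which the abstaining predictors have more than half of the total weight, evaluate $m$ at such a point and show the pair to all predictors.
2. For $x\in B$, let $f_i(x)$ be the smallest weighted median of the predictions of those predictors which do not abstain at $x$.
3. If $X_i\in B$, show $(X_i,m(X_i))$ to all predictors.

The points eligible in step 1 form a relatively open subset of $B$. We take the first eligible member of a fixed dense sequence, which makes the procedure measurable. Our estimate is the smallest median
$$m_n(x)=\operatorname{median}\{f_1(x),\dots,f_n(x)\}\quad(x\in B),\tag{4}$$
and $m_n=0$ outside $B$.

### 2.2 General error bounds

**Theorem 1.** *Assume that $\|m-f\|_{\infty,B}\le\tau$ for some $f\in\bigcup_\lambda V_\lambda$. Then step 1 uses at most $9U$ evaluations in total, and for every distribution of $X$ the estimate (4) satisfies*
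$$\mathbf E\,e\Big(m_n,\,2\tau\sqrt{U/H}\Big)\le\frac{34H}n .$$

The dimension $D$ does not appear on the right-hand side. A covering argument for the independent sample alone would give a bound of order $(H+D)/n$, up to logarithms.

### 2.3 Quantile estimation based on surrogate models

Let $G$ be the distribution function of $m(X)$, let $\alpha\in(0,1)$ and set $q=\inf\{y:G(y)\ge\alpha\}$. We assume for some $\Gamma\ge1$:
$$\text{on }[q-1/\Gamma,\,q+1/\Gamma],\ m(X)\text{ has a density with values in }[1/\Gamma,\Gamma].\tag{5}$$

Let $m_n$ be any surrogate. Let $X_1',\dots,X_n',X_1'',\dots,X_N''$ be copies of $X$ which are independent of each other and of $m_n$. With $n$ further evaluations of $m$ we compute
$$\hat G(y)=\frac1N\sum_{i=1}^NI_{\{m_n(X_i'')\le y\}}+\frac1n\sum_{i=1}^n\Big(I_{\{m(X_i')\le y\}}-I_{\{m_n(X_i')\le y\}}\Big).$$
Since $\hat G$ need not be monotone, we estimate $q$ by
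$$\hat q=-R+\int_{-R}^RI_{\{\hat G(y)<\alpha\}}\,dy.\tag{6}$$

**Theorem 2.** *Assume (5) and $\mathbf E\,e(m_n,\delta)\le\zeta$. Then, with $c$ depending only on $R$ and $\Gamma$,*
$$\mathbf E|\hat q-q|\le c\left(\sqrt{\frac{\delta+\zeta+\mathbf P\{X\notin B\}}n}+\frac1n+\frac1{\sqrt N}\right).$$

## 3 Surrogate models for hierarchical interaction models

From now on $R=KC$, which bounds all functions in $\mathcal M$. For $p>1$ and $1\le\kappa<2p$ set $\bar\kappa=\max\{\kappa,2\}$ and
$$r(\kappa)=\min\Big\{p\kappa,\;p\bar\kappa-\frac{\bar\kappa^2}4\Big\},\qquad s(\kappa)=r(\kappa)-\frac{(\kappa-1)d^*}2 .\tag{7}$$
We call $\kappa$ *admissible* if $(\kappa-1)d^*<s(\kappa)$.

**Theorem 3.** *Let $p>1$, let $\kappa$ be admissible, and set $s=s(\kappa)$. For all sufficiently large $n$ and $1\le a\le\log(n)^2$, the parameters in Section 2.1 can be chosen such that the following holds for every $m\in\mathcal M$ and every distribution of $X$. Besides $X_1,\dots,X_n$, the estimate (4) uses at most $n^{\kappa d^*/(s+d^*)}=o(n)$ design points, and*
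$$\mathbf E\,e\Big(m_n,\;\log(n)^c\,n^{-\frac s{s+d^*}}\Big)\le\log(n)^c\,n^{-\frac s{s+d^*}} .$$
*Moreover:*

**a)** *If $p>\max\{1,d^*/2\}$, there is an admissible $\kappa$ with $s>p$.*

**b)** *If $p\ge5d^*/2$, then $\kappa=2p-d^*$ is admissible and gives $s=(p-d^*/2)^2+d^*/2$.*

**Remark 1.** By Markov's inequality, the bound holds in the form (1), with probability tending to one, after increasing $c$ by one. No moment condition on $X$ is needed.

**Remark 2.** If $\mathbf P_X$ is known, the surrogate can be turned into a neural network. Let $\mathcal F$ be a finite set of networks containing some $f^*$ with $\|f^*-m\|_{\infty,B}\le\delta$. Let $\hat f$ minimize $\mathbf P_X(\{x\in B:|f(x)-m_n(x)|>2\delta\})$ over $f\in\mathcal F$. Comparison with $f^*$ gives $e(\hat f,3\delta)\le2e(m_n,\delta)$.

Next we use the independent sample alone. Let $\mathcal F_n\subseteq\mathcal M$ be a finite $n^{-p/d^*}$-cover of $\mathcal M$ with respect to $\|\cdot\|_{\infty,B}$, which exists by Lemma 3 below. We apply the principle of Bauer et al. (2016) to this set:
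$$m_n=\arg\min_{f\in\mathcal F_n}\ \max_{i\le n:\,X_i\in B}|f(X_i)-m(X_i)|,\tag{8}$$
where an empty maximum is zero.

**Theorem 4.** *Let $p>0$, $a\ge1$ and $m\in\mathcal M$. For every distribution of $X$ and all $t>0$, the estimate (8) satisfies*
$$\mathbf E\,e(m_n,t)\le c\,\frac{a^{d^*}\,t^{-d^*/p}}n .$$

**Remark 3.** At the threshold in (1), this bound is smaller than the right-hand side of (1) by a factor of order $\log n$. For $p<d^*$, integration over $t$ gives
$$\mathbf E\int_B|m_n-m|\,d\mathbf P_X\le c\,a^p\,n^{-p/d^*},$$
which is the noiseless rate for functions of $d^*$ variables.

**Corollary 1.** *Let $p>0$, $m\in\mathcal M$ and $N\ge n^2$, and assume (5). The quantile estimate (6) based on the surrogate (8) satisfies*
$$\mathbf E|\hat q-q|\le\frac c{\sqrt n}\left(\Big(\frac{a^{d^*}}n\Big)^{\frac p{p+d^*}}+\mathbf P\{X\notin B\}\right)^{1/2}.$$

**Proof.** By Theorem 4 we may use Theorem 2 with $\delta=(a^{d^*}/n)^{p/(p+d^*)}\ge1/n$ and $\zeta=c\delta$. □

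For bounded $X$ this rate is $n^{-1/2-p/(2p+2d^*)}$. Under an exponential moment condition, the choice $a=\log(n)^2$ gives the same rate up to logarithms. Remark 3 of Bauer et al. (2016) observes that their rate does not beat that of an order statistic. Corollary 1 does so for every $p$ and $d^*$.

## 4 Lower bounds

**Theorem 5.** *Let $p>0$, $d^*\in\mathbb N$ and $\varepsilon>0$. There are $d,K,C$ such that the following holds for $l=3$, for $X$ uniformly distributed on $[0,1]^d$ and for all sufficiently large $n$. Every estimate based on at most $n$ evaluations at points of $\mathbb R^d$ satisfies*
$$\sup_{m\in\mathcal M}\mathbf P\{e(m_n,\delta_n)>\delta_n\}\ge\frac18,\qquad\delta_n=n^{-\frac s{s+d^*}-\varepsilon},$$
*where $s=p$ for non-sequential designs and $s=p\max\{p,1\}$ for sequential designs.*

Call $s$ *attainable* if for all $d,K,l,C$ and every distribution on $[-1,1]^d$ there are estimates, based on at most $n$ evaluations, with $\sup_{m\in\mathcal M}\mathbf P\{e(m_n,\delta_n)>\delta_n\}\to0$ for $\delta_n=n^{-s/(s+d^*)}$. Let $s_{\rm non}$ and $s_{\rm seq}$ be the suprema of the values attainable with the two types of design.

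**Corollary 2.** *We have $s_{\rm non}=p$ for all $p>0$, $s_{\rm seq}=p$ for $p\le1$, and $s_{\rm seq}>p$ for $p>\max\{1,d^*/2\}$. For $p\ge5d^*/2$,*
$$(p-d^*/2)^2+d^*/2\le s_{\rm seq}\le p^2 .$$

**Proof.** Combine Theorem 5 with Markov's inequality and Theorems 3 and 4, applied with sample size $\lfloor n/2\rfloor$. □

The last theorem shows that Theorem 4 and Corollary 1 are sharp up to constants for bounded inputs, already in dimension $d^*+1$.

**Theorem 6.** *Let $a=1$, $l\ge1$, $K\ge2$, $d>d^*$, and let $C$ be sufficiently large. Consider estimates which know $\mathbf P_X$ and evaluate $m$ only at $X_1,\dots,X_n$.*

**a)** *For every $n$ and $0<t\le1/2$ there is a distribution on $B$ such that every estimate satisfies*
$$\sup_{m\in\mathcal M}\mathbf P\big\{e(m_n,t)\ge c\min\{1,t^{-d^*/p}/n\}\big\}\ge1/8 .$$

**b)** *Let $\Gamma\ge4/\min\{\alpha,1-\alpha\}$. For every sufficiently large $n$ there is a distribution on $B$ such that every estimate $\hat q$ satisfies*
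$$\sup_{m\in\mathcal M\text{ satisfying (5)}}\mathbf E|\hat q-q|\ge c\,n^{-\frac12-\frac p{2(p+d^*)}} .$$

**Remark 4.** We do not determine $s_{\rm seq}$ exactly for $p>1$, and we do not know whether $s_{\rm seq}>p$ for $1<p\le d^*/2$. Our upper bound loses through the factor $\sqrt{U/H}$ in Theorem 1. An amplification of this kind is known for misspecified linear models (Lattimore, Szepesvári and Weisz (2020)). Also, our results count evaluations of $m$ only. The estimates search exponentially large families, and we make no claim about computing time.

## 5 Proofs

### 5.1 Proof of Theorem 1

**Lemma 1.** *If $\|m-f\|_{\infty,B}\le\tau$ for some $f\in V_\lambda$, then $u_\lambda\le U$ and $v_\lambda\le H$ at all times.*

**Proof.** We drop the index $\lambda$. Let $k=u+v$ be the length of the list, and let $Q$ be the minimum over $\theta$ of
$$\gamma\|\theta\|^2+\sum_{j=1}^k\big(m(x_j)-\theta^T\phi(x_j)\big)^2 .$$
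This function of $\theta$ equals $Q+(\theta-\hat\theta)^T\Sigma(\theta-\hat\theta)$. Hence adding a pair $(x,m(x))$ increases $Q$ by
$$\frac{(m(x)-\hat\theta^T\phi(x))^2}{1+\phi(x)^T\Sigma^{-1}\phi(x)},$$
which is the usual recursive least squares identity. It also multiplies $\det\Sigma$ by the denominator of this fraction. So every error increases $Q$ by at least $t^2/2$, and every abstention at least doubles $\det\Sigma$.

Inserting the coefficient vector (3) of $f$ shows $Q\le(k+1)\tau^2$. By (2) and $H\le U$,
$$v\le\frac{(k+1)H}{2U}\le\frac{k+1}2,\tag{9}$$
and therefore $k+1\le2(u+1)$. The eigenvalues of $\Sigma$ are at most $\gamma+k$, and $\gamma\le1$. Thus
$$2^u\le\det(\Sigma/\gamma)\le\big(2(u+1)/\gamma\big)^D .$$
Using $\log_2z\le z$ for $z=(u+1)/(2D)$, we get $u\le D\log_2(4D/\gamma)+(u+1)/2$, that is, $u+1\le U$. Now (9) gives $v\le H$. □

**Proof of Theorem 1.** The total weight is at most $2^H$ at the start, and no weight ever increases. By Lemma 1 the total weight never falls below $2^{-2H}$.

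Since $1-2^{-z}\ge z/2$ on $[0,1]$, each evaluation in step 1 multiplies the total weight by at most
$$1-\tfrac12\big(1-2^{-H/U}\big)\le1-\frac H{4U}.$$
Suppose that $X_i\in B$ and $|f_i(X_i)-m(X_i)|>t$. The predictors which do not abstain at $X_i$ have at least half of the total weight. By the definition of $f_i$, at least half of their weight belongs to predictors which err. So step 3 multiplies the total weight by at most $7/8$.

If these two events have occurred $N_1$ and $N_2$ times, it follows that
$$\frac{N_1H}{4U}+\frac{N_2}8\le3H\ln2 .$$
Hence $N_1\le9U$ and $N_2\le17H$ at all times. In particular, step 1 terminates.

The function $f_i$ depends only on $X_1,\dots,X_{i-1}$, so $\sum_{i=1}^n\mathbf E\,e(f_i,t)=\mathbf EN_2\le17H$. If $|m_n(x)-m(x)|>t$ at some $x\in B$, then $|f_i(x)-m(x)|>t$ for at least $n/2$ indices $i$. Thus $e(m_n,t)\le\frac2n\sum_ie(f_i,t)$, and the assertion follows. □

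### 5.2 Proof of Theorem 2

We have $q=-R+\int_{-R}^RI_{\{G(y)<\alpha\}}\,dy$. Comparing this with (6) gives
$$\mathbf E|\hat q-q|\le\int_{-R}^R\mathbf P\big\{|\hat G(y)-G(y)|\ge|G(y)-\alpha|\big\}\,dy.\tag{10}$$
Given $m_n$, the variable $\hat G(y)$ has mean $G(y)$. Bounding its conditional variance yields
$$\mathbf E\big(\hat G(y)-G(y)\big)^2\le\frac1N+\frac{\pi(y)}n,\qquad\pi(y)=\mathbf P\big\{I_{\{m(X)\le y\}}\ne I_{\{m_n(X)\le y\}}\big\}.$$
The two indicators can differ only if $|m(X)-y|\le\delta$ or $|m_n(X)-m(X)|>\delta$.

First let $|y-q|\le1/(2\Gamma)$. Then (5) gives $|G(y)-\alpha|\ge|y-q|/\Gamma$ and
$$\pi(y)\le\bar\pi:=2\Gamma\delta+\zeta+\mathbf P\{X\notin B\},$$
where the latter bound is trivial if $\delta>1/(2\Gamma)$. Set $\eta^2=1/N+\bar\pi/n$. By Chebyshev's inequality, these $y$ contribute at most
$$\int_{\mathbb R}\min\{1,\Gamma^2\eta^2/z^2\}\,dz=4\Gamma\eta$$
to (10). All other $y$ satisfy $|G(y)-\alpha|\ge1/(2\Gamma^2)$, so they contribute at most $8R\Gamma^4(1/N+1/n)$. □

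### 5.3 Proof of Theorem 3

We describe $m\in\mathcal M$ by a tree whose shape depends only on $K,l,d^*$. Each node $\nu$ has a function $g_\nu$, an argument $z_\nu(x)\in\mathbb R^{d^*}$ and the output $g_\nu(z_\nu(x))$. At a leaf, the components of $z_\nu$ are linear forms $b^Tx$. At any other node, they are sums of outputs of its children. The function $m$ is the sum of the outputs of the top nodes. For $x\in B$, all arguments lie in $[-Ra,Ra]^{d^*}$.

Suppose that each vector $b$ is changed by at most $\eta_1$ in the $\ell_1$ norm, and each $g_\nu$ by at most $\eta_2$ at all arguments which occur. The Lipschitz property of the original outer functions and induction over the levels show that $m$ changes on $B$ by at most
$$c\big((a\eta_1)^{\min\{p,1\}}+\eta_2\big).\tag{11}$$

**Lemma 2.** *Let $p>1$, $1\le\kappa<2p$, $r=r(\kappa)$, $a\ge1$ and $M=2^J$ with $J\in\mathbb N$. For $L=c(aJ)^c$ there are at most $2^{LM^{d^*}}$ linear spaces of continuous functions on $B$, each of dimension at most $LM^{\kappa d^*}$, with the following property. For every $m\in\mathcal M$, one of them contains a function $f$ with $\|m-f\|_{\infty,B}\le LM^{-r}$.*

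**Proof.** Since $2\le\bar\kappa<2p$, definition (7) gives $p\le r<p^2$. Set $J'=\lfloor Jr/p\rfloor\ge J$. The proof has four steps.

*Step 1: Separation of scales.* Multiply each $g_\nu$ by $\chi(\cdot/(Ra))$, where $\chi$ is a fixed smooth function which equals one on $[-1,1]^{d^*}$ and is supported in $(-2,2)^{d^*}$. Extend the product with period $4Ra$ in each variable. This leaves $m$ unchanged on $B$, and the new functions, again denoted by $g_\nu$, satisfy Definition 1 with a constant $c$ in place of $C$.

Let $\mathcal T_i$ be the space of real trigonometric polynomials of this period with frequencies in $[-2^i,2^i]^{d^*}$. It is closed under differentiation. Counting frequencies and Bernstein's inequality give
$$\dim\mathcal T_i\le c(a2^i)^{d^*},\qquad\|\partial^\beta h\|_\infty\le2^{i|\beta|}\|h\|_\infty\quad(h\in\mathcal T_i).\tag{12}$$

Fix a real Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]^{d^*}$ and equals one near the origin. Let $P_ig$ be the convolution of $g$ with $2^{id^*}\varphi(2^i\cdot)$. Then $P_ig_\nu\in\mathcal T_i$, and its gradient is bounded by $c$. Since $\varphi$ has integral one and its other moments vanish, Taylor's theorem gives $\|g_\nu-P_ig_\nu\|_\infty\le c2^{-ip}$.

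Choose $\tilde g_\nu$ within distance $M^{-p}$ of $P_Jg_\nu$ from a fixed minimal $M^{-p}$-cover of the ball of radius $c$ in $(\mathcal T_J,\|\cdot\|_\infty)$. Round all vectors $b$ to a grid of mesh $M^{-r}/a$. The functions $\tilde g_\nu$ and the rounded vectors form the *label* $\lambda$ of $m$. By (12) and the volume bound for covers of a ball, the logarithm of the number of labels is at most $cJ(aM)^{d^*}$.

Set
$$\Delta_{\nu,J}=P_Jg_\nu-\tilde g_\nu,\qquad\Delta_{\nu,i}=P_ig_\nu-P_{i-1}g_\nu\quad(J<i\le J').$$
Then
$$\Delta_{\nu,i}\in\mathcal T_i,\qquad\|\Delta_{\nu,i}\|_\infty\le c2^{-ip}.\tag{13}$$
Let $\Delta_\nu=\sum_{i=J}^{J'}\Delta_{\nu,i}$ and $g_{\nu,\xi}=\tilde g_\nu+\xi\Delta_\nu$ for $\xi\in[0,1]$. As $p>1$, the gradient bounds $c2^{i(1-p)}$ of the $\Delta_{\nu,i}$ are summable. So the gradients of all $g_{\nu,\xi}$ are bounded by $c$. Applying (12) to first derivatives gives
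$$\|\partial^\beta g_{\nu,\xi}\|_\infty\le c2^{J'(|\beta|-1)},\qquad\|\partial^\beta\tilde g_\nu\|_\infty\le cM^{|\beta|-1}\qquad(|\beta|\ge1).\tag{14}$$

Let $F_\xi$ be the model with the rounded vectors and the node functions $g_{\nu,\xi}$, and let $z_{\nu,\xi}$ be its arguments. The functions $F_0$ and $z_{\nu,0}$ are determined by the label. Since $g_{\nu,1}=P_{J'}g_\nu$, (11) gives
$$\|m-F_1\|_{\infty,B}\le cM^{-r}.\tag{15}$$

*Step 2: Derivatives with respect to $\xi$.* We claim that for $k\ge1$ the derivative $\partial_\xi^kF_\xi$ is a finite sum of products
$$\prod_{j=1}^k(\partial^{\alpha_j}\Delta_{\nu_j})(z_{\nu_j,\xi})\cdot\prod_h(\partial^{\beta_h}g_{\nu'_h,\xi})(z_{\nu'_h,\xi})\tag{16}$$
with multi-indices satisfying $|\beta_h|\ge1$ and
$$\sum_j|\alpha_j|+\sum_h(|\beta_h|-1)=k-1.\tag{17}$$
The list of nodes and multi-indices which occur depends only on $k$ and the tree.

For $k=1$, the chain rule gives
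$$\partial_\xi\big[g_{\nu,\xi}(z_{\nu,\xi})\big]=\Delta_\nu(z_{\nu,\xi})+\nabla g_{\nu,\xi}(z_{\nu,\xi})^T\partial_\xi z_{\nu,\xi},$$
and $\partial_\xi z_{\nu,\xi}=0$ at the leaves. Induction over the levels proves the case $k=1$, both for $F_\xi$ and for every component of every $z_{\nu,\xi}$.

Now differentiate one factor of (16). If the derivative acts on its argument, the order of this factor rises by one, and the product is multiplied by a product of the type $k=1$. If it acts on the index $\xi$ of $g_{\nu,\xi}$, a factor $\partial^\beta g_{\nu,\xi}$ turns into $\partial^\beta\Delta_\nu$. In both cases the number of $\Delta$-factors and the left-hand side of (17) rise by exactly one. This proves the claim.

*Step 3: Taylor expansion.* By (12) and (13), $\|\partial^\beta\Delta_\nu\|_\infty\le c2^{J'|\beta|}M^{-p}$. Together with (14) and (17), this gives for each fixed $k$
$$|\partial_\xi^kF_\xi|\le cM^{-kp}2^{J'(k-1)}\le cM^{-k(p-r/p)}.$$
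Since $r<p^2$, we can fix $k_0$ with $k_0(p-r/p)\ge r$. Taylor's theorem and (15) yield
$$\Big\|m-F_0-\sum_{k=1}^{k_0-1}\frac1{k!}\,\partial_\xi^kF_\xi\big|_{\xi=0}\Big\|_{\infty,B}\le cM^{-r}.\tag{18}$$

*Step 4: Truncation.* Insert $\Delta_\nu=\sum_i\Delta_{\nu,i}$ into (16) at $\xi=0$. The sum in (18) splits into at most $cJ^{k_0}$ terms
$$W(x)\prod_{j=1}^k(\partial^{\alpha_j}\Delta_{\nu_j,i_j})(z_{\nu_j,0}(x)),\tag{19}$$
where each $W$ is a continuous function determined by the label. For such a term set
$$A=\frac1J\sum_{j=1}^ki_j,\qquad\mu=\frac1J\max_ji_j .$$
Since $J\le i_j\le J'$, we have $1\le\mu<p$ and $A\ge\mu+k-1$.

The term (19) belongs to the span of the functions $W\prod_jh_j(z_{\nu_j,0})$ with $h_j\in\mathcal T_{i_j}$. This span has dimension at most $ca^{kd^*}M^{Ad^*}$. Let $V_\lambda$ be generated by $F_0$ and by these spans for all terms with $A\le\kappa$. It depends only on the label, and its dimension is at most $c(aJ)^cM^{\kappa d^*}$.

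It remains to bound the terms with $A>\kappa$. By (12), (13), (14) and (17), the supremum norm of (19) is at most
$$cM^{-(pA-(k-1)\mu)}.$$
If $k=1$, then $pA>p\kappa\ge r$. If $k\ge2$, then $A\ge\bar\kappa$, and $k-1\le A-\mu$ gives
$$pA-(k-1)\mu\ge(p-\mu)A+\mu^2\ge(p-\mu)\bar\kappa+\mu^2\ge p\bar\kappa-\frac{\bar\kappa^2}4\ge r .$$
So the omitted terms sum to at most $cJ^{k_0}M^{-r}$. With (18), this proves the lemma. □

**Proof of Theorem 3.** For $M\le n$, $a\le\log(n)^2$ and large $n$, Lemma 2 holds with $L$ replaced by a fixed power $L_n$ of $\log n$. Let $M$ be the largest power of two with
$$M\le\frac{n^{1/(s+d^*)}}{L_n\log(n)^2}.$$
Apply Theorem 1 to the spaces of Lemma 2 with
$$H=\lceil L_nM^{d^*}\rceil,\qquad D=\lceil L_nM^{\kappa d^*}\rceil,\qquad\tau=L_nM^{-r}.$$
For large $n$ we have $\tau\le1$ and $U\le cD\log n$. Since $\kappa d^*\ge1$, it follows that $9U\le n^{\kappa d^*/(s+d^*)}$, which is $o(n)$ by admissibility. Furthermore,
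$$2\tau\sqrt{U/H}\le cL_n\sqrt{\log n}\;M^{-r+(\kappa-1)d^*/2}=cL_n\sqrt{\log n}\;M^{-s}$$
and $H/n\le2L_nn^{-s/(s+d^*)}$. This proves the error bound.

For a), let $1<\kappa\le2-1/p$. Then $r(\kappa)=p\kappa$ and $s(\kappa)=p+(\kappa-1)(p-d^*/2)>p$. Such a $\kappa$ is admissible if it is close enough to one.

For b), set $y=p-d^*/2\ge2d^*$ and $\kappa=2y$. Then $r(\kappa)=2py-y^2$ and $s(\kappa)=y^2+d^*/2$. Moreover $(\kappa-1)d^*<2yd^*\le y^2<s(\kappa)$. □

### 5.4 Proof of Theorem 4

**Lemma 3.** *For $0<\eta\le1$, the class $\mathcal M$ has an $\eta$-cover $\mathcal N\subseteq\mathcal M$ with respect to $\|\cdot\|_{\infty,B}$ such that $\log|\mathcal N|\le ca^{d^*}\eta^{-d^*/p}$.*

**Proof.** By the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner (1996), Theorem 2.7.1), $\mathcal G$ has a supremum norm $\eta$-cover on $[-Ra,Ra]^{d^*}$ whose size has logarithm at most $ca^{d^*}\eta^{-d^*/p}$. Any cover can be moved into the covered set by doubling its radius, so we take this one inside $\mathcal G$.

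Cover the set $\{\|b\|_1\le C\}$ from inside with radius $\eta^{1/\min\{p,1\}}/a$. This adds at most $c\log(2a/\eta)$ to the logarithm. Use these covers at every node. All arguments remain in $[-Ra,Ra]^{d^*}$, so (11) shows that we obtain a $c\eta$-cover of $\mathcal M$. Move it into $\mathcal M$ and rescale $\eta$. □

**Proof of Theorem 4.** The assertion is trivial for $t<3n^{-p/d^*}$. The function $e(m_n,\cdot)$ is nonincreasing and vanishes from $2R$ on. So we may assume $3n^{-p/d^*}\le t\le1$.

Let $\mathcal N$ be the cover of Lemma 3 for $\eta=t/3$. For $g\in\mathcal N$ set $A_g=\{x\in B:|g(x)-m(x)|>2t/3\}$. Choose $g\in\mathcal N$ with $\|g-m_n\|_{\infty,B}\le t/3$. Then $e(m_n,t)\le\mathbf P_X(A_g)$. By (8), $|m_n(X_i)-m(X_i)|\le t/3$ whenever $X_i\in B$, so $A_g$ contains no sample point. The union bound over the deterministic sets $A_g$ gives
$$\mathbf P\{e(m_n,t)>y\}\le\min\{1,|\mathcal N|\exp(-ny)\}\qquad(y>0).$$
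Integration yields $\mathbf E\,e(m_n,t)\le(1+\log|\mathcal N|)/n$. □

### 5.5 Proof of Theorem 5

Set $\bar p=\max\{p,1\}$, fix an integer $k>2\bar p/\varepsilon$, and let $d=d^*+k$ and $K=4k+2$. Write $x=(u,z)\in\mathbb R^{d^*}\times\mathbb R^k$. With $s$ as in the theorem, set
$$M=\lceil n^{1/(s+d^*)}\rceil,\qquad Q=\lceil(16M^s)^{1/k}\rceil,\qquad T=M^{d^*},\qquad S=Q^k .$$
Then $S\ge16$ and $n\le TS/16$.

*Step 1: The functions.* Divide $[0,1]^{d^*}$ into $T$ congruent open cubes $A_i$, up to boundaries. Divide $[0,1]^k$ likewise into $S$ cubes $A'_\sigma$ with centres $z_\sigma$. Let $\psi_i$ be a shifted and rescaled copy of a fixed smooth function with values in $[0,1]$, supported in $A_i$ and equal to one on the concentric cube of half the side length. Because the supports are disjoint, every function $M^{-p}\sum_i\omega_i\psi_i$ with $|\omega_i|\le c$ belongs to $\mathcal G$ for some $C$ independent of $M$.

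Let $\chi:\mathbb R\to\mathbb R$ be smooth, nondecreasing, equal to the identity on $[0,1]$, and locally constant outside a compact set. Set
$$h_\sigma(z)=\frac1{4Q^2}-\sum_{j=1}^k\big(\chi(z^{(j)})-z_\sigma^{(j)}\big)^2 .$$
This function is positive only inside $A'_\sigma$. For non-sequential designs we use
$$m(u,z)=M^{-p}\sum_{i=1}^T\omega_i\psi_i(u)\cdot\big(h_\sigma(z)\big)_+^{\bar p},\tag{20}$$
and for sequential designs
$$m(u,z)=\Big(M^{-p}\sum_{i=1}^T\psi_i(u)h_{\sigma_i}(z)\Big)_+^{\bar p}.\tag{21}$$
Here the signs $\omega_i\in\{-1,1\}$ and the indices $\sigma,\sigma_i\in\{1,\dots,S\}$ are independent and uniformly distributed.

Both functions belong to $\mathcal M_3$ for some $C$ independent of $n$. To see this, we use $vw=((v+w)^2-(v-w)^2)/4$ and the outer functions $\pm y$, $\pm y^2/4$ and $y_+^{\bar p}$, cut off smoothly outside a fixed bounded range. The identity also lifts a function to the next level.

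In (20), $h_\sigma$ has level 1. The sum and the difference of the two factors have level 2, and their product has level 3. In (21), the expression in parentheses is a sum of $2k+1$ products $v(u)w(z)$ of level 0 functions, with $w\in\{1,\chi(z^{(j)}),\chi(z^{(j)})^2\}$. So it has level 2, and $m$ has level 3.

Let $E_{i,\sigma}$ be the product of the concentric half cube of $A_i$ and the ball of radius $1/(4Q)$ around $z_\sigma$. All these sets have the same volume $\eta=c/(TS)$. Set
$$t=\tfrac12M^{-s}(8Q^2)^{-\bar p}.$$
Then $|m|>2t$ on $E_{i,\sigma}$ in case (20), and on $E_{i,\sigma_i}$ in case (21). We call $i$ *bad* if $|m_n-m|>t$ on a subset of $A_i\times[0,1]^k$ of volume at least $\eta/2$. By conditioning on its internal randomization, we may assume that the procedure is deterministic.

*Step 2: Non-sequential designs.* Call $i$ *unresolved* if $A_i\times A'_\sigma$ contains no design point. The expected number of unresolved indices is at least $T-n/S\ge T/2$.

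Condition on $\sigma$ and on the signs of the resolved indices. This determines $m_n$. For unresolved $i$ the sign $\omega_i$ is still uniform, and its two values give functions which differ by more than $2t$ on $E_{i,\sigma}$. So $i$ is bad with conditional probability at least $1/2$.

*Step 3: Sequential designs.* We regard an evaluation in $A_i\times A'_\sigma$ as a *test* of the index $i$, and we tell the procedure whether $\sigma_i=\sigma$. This answer determines the function value. Evaluations outside all these sets return zero. Call $i$ *unresolved* if it has received at most $S/4$ tests, all with negative answer.

At most $4n/S\le T/4$ indices receive more than $S/4$ tests. Now fix $i$ and all $\sigma_j$ with $j\ne i$. Up to the first positive answer for $i$, the sequence of cubes tested for $i$ does not depend on $\sigma_i$. So one of its first $\lfloor S/4\rfloor$ tests is positive with probability at most $1/4$. The expected number of unresolved indices is therefore at least $T/2$.

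Condition on all answers, which determine $m_n$. The conditioning event is a product set in $(\sigma_1,\dots,\sigma_T)$. Hence, for unresolved $i$, the index $\sigma_i$ is uniform on the untested values, of which there are at least two. On $A_i\times[0,1]^k$ the function $m$ depends only on $\sigma_i$. Any two values of $\sigma_i$ give functions which differ by more than $2t$ on a set of volume at least $\eta$. So $i$ is bad for all values but at most one, and thus with conditional probability at least $1/2$.

*Step 4: Conclusion.* In both cases the expected number of bad indices is at least $T/4$. Since this number is at most $T$, it is at least $T/8$ with probability at least $1/8$. On that event,
$$e(m_n,t)\ge T\eta/16\ge c/S\ge c\,n^{-s/(s+d^*)}.$$
Also $t\ge c\,n^{-s/(s+d^*)-2\bar p/k}$. Both bounds exceed $\delta_n$ for large $n$. The probability is an average over $m$, so it is at least $1/8$ for some $m\in\mathcal M$. □

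### 5.6 Proof of Theorem 6

For $M\in\mathbb N$, take $T=M^{d^*}$, $A_i$ and $\psi_i$ as above, and let $u_i$ be the centre of $A_i$. Set $v_\omega=M^{-p}\sum_i\omega_i\psi_i$ with independent uniform signs $\omega_i$. Then $v_\omega(u_i)=\omega_iM^{-p}$ and $v_\omega(0)=0$. We use inputs $(u,z,0,\dots,0)$ with $u\in\mathbb R^{d^*}$ and $z\in\mathbb R$. For large $C$, the functions $v_\omega(u)$ and $z+v_\omega(u)$ agree on $B$ with members of $\mathcal M$.

**a)** Let $M=\lfloor(2t)^{-1/p}\rfloor$, $m=v_\omega$ and $z=0$. Give each $u_i$ the probability $\min\{1/T,1/(2n)\}$, and put the remaining mass at $u=0$.

Each $u_i$ is missed by the sample with probability at least $1/2$. In that case the error at $u_i$ exceeds $t$ with conditional probability at least $1/2$, since $M^{-p}\ge2t$. As in Step 4 above, with probability at least $1/8$ the error exceeds $t$ at $T/8$ or more centres. Since $T\ge ct^{-d^*/p}$, the assertion follows.

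**b)** Let $M=\lceil(4n)^{1/(p+d^*)}\rceil$, $\delta=M^{-p}$ and $m=z+v_\omega(u)$, where $n$ is so large that $\delta\le1/\Gamma$. With probability $1-\delta$, let $u=0$ and let $z$ be uniform on $[-\alpha,1-\alpha]$. With probability $\delta$, let $u$ be uniform on the centres and let $z$ be independent of $u$ and uniform on $[-2\delta,2\delta]$.

On $(-\alpha,1-\alpha)$ the density of $m(X)$ lies between $1/2$ and $5/4$. With $\bar\omega=T^{-1}\sum_i\omega_i$ we have
$$G(y)=(1-\delta)(y+\alpha)+\frac{y+2\delta-\delta\bar\omega}4\qquad(|y|\le\delta).$$
Consequently
$$q=\delta\,\frac{4\alpha-2+\bar\omega}{5-4\delta}\in[-\delta,\delta],$$
and (5) holds.

The expected number of sample points with $u\ne0$ is $n\delta\le T/4$. So with probability at least $1/2$, at least $T/2$ signs remain unobserved. Given the data, they are independent and uniform.

A sum $Z$ of $j$ such signs satisfies $\mathbf E|Z-y|\ge\mathbf E|Z|$ for all $y$, by symmetry. Hölder's inequality with $\mathbf EZ^2=j$ and $\mathbf EZ^4\le3j^2$ gives $\mathbf E|Z|\ge\sqrt{j/3}$. Averaging over $\omega$, we obtain
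$$\mathbf E|\hat q-q|\ge c\,\delta\,T^{-1/2}=cM^{-p-d^*/2}\ge c\,n^{-\frac12-\frac p{2(p+d^*)}} .\qquad\square$$
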